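# Sharp Order Bounds for Weak Closed-loop Strategies in Linear Quadratic Stochastic Control with Correlated Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a uniformly convex linear quadratic stochastic optimal control (LQSOC) problem with deterministic data, in which two controllers observe two correlated Brownian motions. We determine the worst-case loss of cost when each controller must use a linear filter of order $N$. Let $n$ be the state dimension, let $K=\lfloor N/2n\rfloor$, and let $\chi_K$ be the least uniform norm of a monic polynomial of degree $K$ on the multiplicative semigroup generated by the squared canonical correlations. At least one correlation is assumed to lie in $(0,1)$. Firstly, we construct strategies whose loss is at most $e^{O(K)}\chi_K^2$. Secondly, for every $n$ and all such correlations, we give an example whose loss is at least $e^{-O(K\log K)}\chi_K^2$. Finally, we evaluate the rate. For one correlation $\rho$, it is $\rho^{(1+o(1))N^2/(2n^2)}$. For algebraic correlations, it is $\exp(-\Theta(N^{1+1/r}))$, where $r$ is the multiplicative rank of those in $(0,1)$.

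**Keywords:** Weak closed-loop strategy; Partial information; Controller order; Lower bound; Riccati equation; Chebyshev polynomial.

## 1. Introduction

Since Wonham [1], LQSOC problems have been solved by a Riccati equation and a linear feedback. Chen et al. [2] admitted indefinite weights, and Sun et al. [3] showed that uniform convexity of the cost suffices for an optimal feedback. Wang et al. [4] introduced weak closed-loop strategies, whose gains need not be square integrable up to the terminal time.

Li et al. [5] carried these notions over to a controller who sees only one of two Brownian motions. Their feedback acts on the filter of the state, which solves an $n$-dimensional linear equation. In their model, therefore, hiding part of the noise does not increase the order of the optimal controller.

Problems with several differently informed controllers go back to the team theory of Radner [6]. Charalambous and Ahmed [7] obtained optimality conditions under Brownian information. Shi et al. [8] treated a game with multiplicative noise and overlapping information by finitely many filters. There, each player sees some coordinates of the noise, so the two conditional expectations commute.

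Without commutation, each controller has to estimate the estimates of the other, and one meets the infinite regress of Townsend [9]. Huo and Takayama [10] proved that this regress has a finite-state solution in linear models with exogenous ARMA signals, and that this can fail for endogenous signals. For a class of static games, Weinstein and Yildiz [11] bounded the effect of high-order beliefs by a geometric sequence. These works do not determine the order needed under multiplicative noise.

This leads to the following question: *How far does the finite-order feedback of [5] extend when two components of the control use correlated Brownian observations?* We answer it with upper and lower bounds whose logarithms agree to leading order.

Let $W$ be a standard $\ell$-dimensional Brownian motion. Controller $j\in\{1,2\}$ observes $Y^j=H^jW$, where the constant matrix $H^j\in\mathbb R^{d\times\ell}$ has orthonormal rows. Let $\mathbb G^j=\{\mathcal G^j_t\}$ be the augmented filtration of $Y^j$. Rotating $Y^j$ does not change $\mathbb G^j$, so by the singular value decomposition we may assume
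$$H^1(H^2)^\top=\operatorname{diag}(\rho_1,\dots,\rho_d),\qquad 0\le\rho_i\le1 .$$
The $\rho_i$ are the canonical correlations. The information pattern of [5] is $\ell=2$ and $Y^1=Y^2=W_2$.

For $u=(u_1,u_2)$, consider the system
$$dx=(Ax+Bu+b)\,dt+\sum_{l=1}^{\ell}(C_lx+D_lu+\sigma_l)\,dW_l,\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
and the cost functional
$$J(u)=\mathbb E\langle Gx(T),x(T)\rangle+\mathbb E\int_0^T\big[\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle\big]dt .$$

**Problem (P).** Minimize $J$ over $\mathcal U=L^2_{\mathbb G^1}(0,T;\mathbb R^{m_1})\times L^2_{\mathbb G^2}(0,T;\mathbb R^{m_2})$.

Let $\mathcal E_N$ be the infimum of the excess cost over weak closed-loop strategies of order $N$ (see Definition 1). Put
$$\Sigma=\{0,1\}\cup\{\rho_{i_1}\cdots\rho_{i_k}:k\ge1\},\qquad \chi_K=\min_{f\text{ monic},\ \deg f=K}\ \max_{z\in\Sigma}|f(z^2)| .$$
Suppose that the data are bounded and deterministic, the cost is uniformly convex, and some $\rho_i$ lies in $(0,1)$. With $K=\lfloor N/2n\rfloor\ge2$ and constants $L$ independent of $N$, our contributions are the following.

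- Every such problem satisfies $\mathcal E_N\le L^K\chi_K^2$ (see Theorem 2). This decays faster than any geometric sequence.
- For every $n$ and every such information pattern, an explicit problem satisfies $\mathcal E_N\ge K^{-LK}\chi_K^2$ (see Theorem 3). For $n=d=1$, its state equation is that of the example in [5, Section 5], with $b\equiv1$ and the control split in two.
- The optimal rate depends on the arithmetic of the correlations (see Theorem 4). For instance, the worst-case loss is $e^{-\Theta(N^2)}$ for the correlations $(\frac12,\frac14)$, but $e^{-\Theta(N^{3/2})}$ for $(\frac12,\frac13)$.

Several tools are borrowed. The Lyapunov equation that removes the hidden noise comes from [5], and the needle argument in Theorem 1 comes from [3]. The action of conditional expectations on Wiener chaos is classical [12]. Moment matching and Hankel rank arguments are standard in model reduction [13], as are Fekete points in approximation theory [14].

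Section 2 contains preliminaries, and Section 3 describes the open-loop optimal control. Section 4 proves the upper bound. Section 5 proves the lower bound and evaluates the rate. Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for $L^2$ norms. The letter $L$ denotes a large constant that may change from line to line. It may depend on the problem, but never on $N$, $K$ or the integer $M$ used below. Let $J^0$ be the cost when $x_0$, $b$ and all $\sigma_l$ vanish.

**Assumption 1.** All coefficients, weights and inhomogeneous terms are deterministic, measurable and bounded. The matrices $G,Q,R$ are symmetric.

**Assumption 2.** There is $\gamma>0$ such that $J^0(u)\ge\gamma\|u\|^2$ for all $u\in\mathcal U$.

**Assumption 3.** After renumbering, $1>\rho_1\ge\dots\ge\rho_p>0$ for some $p\ge1$, and $\rho_i\in\{0,1\}$ for $i>p$. We write $\rho=\rho_1$.

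Under Assumptions 1–2, $J$ is a continuous quadratic functional on a Hilbert space, with coercive quadratic part $J^0$. Hence it has a unique minimizer $u^*$, and
$$\gamma\|u-u^*\|^2\le J(u)-J(u^*)\le L\|u-u^*\|^2,\qquad u\in\mathcal U.\tag{2}$$

**Definition 1.** A *weak closed-loop strategy of order $N$* is a pair of systems
$$dZ^j=(F^jZ^j+f^j)\,dt+\sum_{i=1}^d(F^j_iZ^j+f^j_i)\,dY^j_i,\qquad u_j=\varTheta^jZ^j+\varLambda^j,\qquad j=1,2,$$
such that $u\in\mathcal U$. The initial values $Z^j(0)\in\mathbb R^N$ are deterministic. All coefficients are deterministic and square integrable on $[0,T']$ for every $T'<T$. We let $\mathcal E_N$ be the infimum of $J(u)-J(u^*)$ over these strategies.

The coefficients may depend on all the data, including $x_0$. We require $\varLambda^j$ to be deterministic because a random offset could store the whole optimal control. For deterministic data, the optimal strategy in [5, Theorem 1] has this form with $N=n$. Clearly, $\mathcal E_N$ is nonincreasing in $N$.

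The next lemma collects what we need about $\chi_K$. Put $\mathcal Y=\{z^2:z\in\Sigma\}$ and $\mathcal Y_K=\mathcal Y\cap[\rho^{2K},1]$.

**Lemma 1.** Let Assumption 3 hold and let $K\ge1$.

(i) We have $\chi_K\le L^K\chi_{K+1}$ and $\chi_K\ge e^{-LK^2}$.

(ii) There are $y_0,\dots,y_K\in\mathcal Y_K$ such that $\prod_{l\ne k}|y_k-y_l|\ge L^{-K}\chi_K$ for every $k$.

(iii) For each infinite compact set $\mathcal Y'\subset\mathcal Y$, some monic polynomial $\omega$ of degree $K$, with distinct zeros in $\mathcal Y'$, satisfies $\max_{\mathcal Y'}|\omega|\le(K+1)\chi_K$.

*Proof.* Let $q=\rho^2$. For $0\le y\le q^K$ and distinct $k,l\in\{0,\dots,K\}$, we have $|y-q^l|/|q^k-q^l|\le1/(1-q)$. Lagrange interpolation at $1,q,\dots,q^K$ therefore gives
$$\max_{\mathcal Y}|f|\le L^K\max_{\mathcal Y_K}|f|\qquad\text{if }\deg f\le K.\tag{3}$$
If $f$ attains $\chi_{K+1}$, then $(f(y)-f(0))/y$ is monic of degree $K$ and is bounded by $2q^{-K}\chi_{K+1}$ on $\mathcal Y_K$. Together with (3) and $\chi_1=1/2$, this proves (i).

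For distinct $y_0,\dots,y_K\in\mathcal Y$, put $\omega_k(y)=\prod_{l\neq k}(y-y_l)$. Every monic $f$ of degree $K$ satisfies $1=\sum_kf(y_k)/\omega_k(y_k)$. Thus
$$\min_k|\omega_k(y_k)|\le(K+1)\chi_K.\tag{4}$$
Now choose the points to maximize $\prod_{k<l}|y_k-y_l|$ over a compact set $\mathcal Y'\subset\mathcal Y$ with at least $K+1$ elements. Then $\max_{\mathcal Y'}|\omega_k|=|\omega_k(y_k)|$ for every $k$. Hence (4) gives (iii), and (3) with $\mathcal Y'=\mathcal Y_K$ gives (ii). ∎

## 3. Open-loop optimal controls

### 3.1. Filtering equations

Let $Y$ be an auxiliary $d$-dimensional Brownian motion with augmented filtration $\mathbb G$. For a functional $F$ of $Y$, let $F[Y^j]$ be the same functional of $Y^j$.

For $z\in\Sigma$, let $\mathcal H_z$ be the closed span of the iterated integrals
$$\int_{t_1<\dots<t_k}f(t_1,\dots,t_k)\,dY_{i_1}(t_1)\cdots dY_{i_k}(t_k)$$
with $f$ deterministic and $\rho_{i_1}\cdots\rho_{i_k}=z$. Constants belong to $\mathcal H_1$. The chaos expansion gives an orthogonal decomposition $F=\sum_zF^z$ with $F^z\in\mathcal H_z$. For a bounded matrix function $\psi$ on $\Sigma$, define
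$$\Gamma F=\sum_zzF^z,\qquad\psi(\Gamma)F=\sum_z\psi(z)F^z .$$
The operator $\psi(\Gamma)$ has norm at most $\sup_\Sigma|\psi|$ and preserves adaptedness. Moreover,
$$\mathbb E[\psi(\Gamma)F]=\psi(1)\mathbb EF,\qquad\psi(\Gamma)\int g\,dY_i=\int\psi(\rho_i\Gamma)g\,dY_i.\tag{5}$$

The process $W-(H^j)^\top Y^j$ is independent of $Y^j$. For adapted square integrable $g$, the usual filtering rule [8, Lemma 2.1] thus reads
$$\mathbb E\Big[\int_0^tg\,dW_l\,\Big|\,\mathcal G^j_t\Big]=\sum_iH^j_{il}\int_0^t\mathbb E[g(s)\mid\mathcal G^j_s]\,dY^j_i(s).$$
Iterating it gives $\mathbb E[F[Y^2]\mid\mathcal G^1_T]=(\Gamma F)[Y^1]$, and likewise with the indices exchanged.

For a $2\times2$ block matrix $E$, let $E^{\langle z\rangle}$ be obtained by multiplying its off-diagonal blocks by $z$. Put $C^j_i=\sum_lH^j_{il}C_l$, and define $D_i^j$ and $\sigma_i^j$ in the same way. Set
$$\mathbf A=\operatorname{diag}(A,A),\qquad\mathbf B(z)=\binom BB^{\langle z\rangle},\qquad \mathbf b=\binom bb,$$
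$$\mathbf C_i=\operatorname{diag}(C^1_i,C^2_i),\qquad\mathbf D_i(z)=\binom{D^1_i}{D^2_i}^{\langle z\rangle},\qquad\boldsymbol\sigma_i=\binom{\sigma^1_i}{\sigma^2_i},$$
where the control columns are split according to $(u_1,u_2)$.

Write $u_j=v_j[Y^j]$ and $\mathbb E[x(t)\mid\mathcal G^j_t]=X_j(t)[Y^j]$. The map $u\mapsto v=(v_1,v_2)$ is an isometry onto $L^2_{\mathbb G}(0,T;\mathbb R^{m_1+m_2})$. Filtering (1) shows that $X=(X_1,X_2)$ solves
$$dX=(\mathbf AX+\mathbf B(\Gamma)v+\mathbf b)\,dt+\sum_i(\mathbf C_iX+\mathbf D_i(\Gamma)v+\boldsymbol\sigma_i)\,dY_i,\qquad X(0)=(x_0,x_0).\tag{6}$$

To rewrite the cost, let $P$ and $\eta$ solve
$$\dot P+A^\top P+PA+\sum_lC_l^\top PC_l+Q=0,\qquad\dot\eta+A^\top\eta+Pb+\sum_lC_l^\top P\sigma_l=0,$$
with $P(T)=G$ and $\eta(T)=0$. Define
$$\bar R=R+\sum_lD_l^\top PD_l,\qquad\bar S=S+B^\top P+\sum_lD_l^\top PC_l,\qquad\bar r=B^\top\eta+\sum_lD_l^\top P\sigma_l .$$
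Itô's formula for $\langle Px+2\eta,x\rangle$ gives $J=\text{const}+\mathbb E\int_0^T\langle\bar Ru+2\bar Sx+2\bar r,u\rangle dt$. Let $\mathbf R(z)=\bar R^{\langle z\rangle}$ and $\mathbf S=\operatorname{diag}(\bar S_1,\bar S_2)$, where $\bar S_1,\bar S_2$ are the row blocks of $\bar S$. Conditioning the factor that multiplies $u_j$ on $\mathcal G^j_t$, we obtain
$$J=\text{const}+\mathbb E\int_0^T\langle\mathbf R(\Gamma)v+2\mathbf SX+2\bar r,\,v\rangle\,dt.\tag{7}$$
For $J^0$, both the constant and $\bar r$ vanish.

### 3.2. A Riccati equation with a parameter

For $z\in[-1,1]$, consider
$$\dot\Pi(z)+\mathbf A^\top\Pi(z)+\Pi(z)\mathbf A+\sum_i\mathbf C_i^\top\Pi(\rho_iz)\mathbf C_i-\widehat S(z)^\top\widehat R(z)^{-1}\widehat S(z)=0,\qquad\Pi(T,z)=0,\tag{8}$$
where $t$ is suppressed and
$$\widehat R(z)=\mathbf R(z)+\sum_i\mathbf D_i(z)^\top\Pi(\rho_iz)\mathbf D_i(z),$$
$$\widehat S(z)=\mathbf S+\mathbf B(z)^\top\Pi(z)+\sum_i\mathbf D_i(z)^\top\Pi(\rho_iz)\mathbf C_i .$$
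We regard (8) as an ordinary differential equation in the Banach space of continuous symmetric-matrix functions on $[-1,1]$. Put $\varTheta=-\widehat R^{-1}\widehat S$.

Call a block matrix function *alternating* if its diagonal blocks are even in $z$ and its off-diagonal blocks are odd. This property is preserved by sums, products, transposes and inverses.

**Theorem 1.** Let Assumptions 1–2 hold.

(i) Equation (8) has a solution such that $\widehat R(t,z)\ge\gamma I$ for a.e. $t$ and all $z$.

(ii) There is $\delta\in(0,1)$ such that, for a.e. $t$, the function $\varTheta(t,\cdot)$ is given on $[-\delta,\delta]$ by an alternating series $\sum_k\varTheta_k(t)z^k$ with $\sum_k|\varTheta_k(t)|\delta^k\le L$.

(iii) The optimal pair satisfies $v^*=\varTheta(\Gamma)X+\varLambda$ for a deterministic square integrable function $\varLambda$.

*Proof.* **Step 1.** We introduce auxiliary problems. In (6)–(7), delete the inhomogeneous terms and the constant, replace $\Gamma$ by $z\Gamma$, and start from $X(s)=\xi\in\mathbb R^{2n}$. The cost becomes
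$$\mathcal J_z(s,\xi;v)=\langle(M_0+zM_1)v,v\rangle+2\langle M_2\xi,v\rangle .$$
These operators are bounded uniformly in $s$. The operators $M_0,M_1$ are self-adjoint, $M_0,M_2$ are block diagonal, and $M_1$ is block off-diagonal.

Extending controls by zero to $[0,s]$ gives $M_0+M_1\ge\gamma I$. Changing the sign of $v_2$ gives $M_0-M_1\ge\gamma I$. Hence $M_0+zM_1\ge\gamma I$ for $|z|\le1$.

**Step 2.** We derive a priori bounds. Suppose that (8) has a solution with $\widehat R$ uniformly positive definite. Put $\nu=v-\varTheta(z\Gamma)X$. By Picard iteration for the closed-loop equation, $v\mapsto\nu$ is a bijection of the control space.

Apply Itô's formula to $\langle\Pi(t,z\zeta)X^\zeta,X^\zeta\rangle$, take expectations, and sum over $\zeta\in\Sigma$. By (5) and orthogonality,
$$\mathcal J_z(s,\xi;v)=\langle\Pi(s,z)\xi,\xi\rangle+\mathbb E\int_s^T\langle\widehat R(z\Gamma)\nu,\nu\rangle\,dt.\tag{9}$$
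Minimizing over $v$ yields
$$\Pi(s,z)=-M_2^*(M_0+zM_1)^{-1}M_2,\qquad|\Pi(s,z)|\le|M_2|^2/\gamma.\tag{10}$$
Next take $\xi=0$ and $\nu=e\mathbf 1_{[s,s+h]}$, where $e$ is a constant vector. Since $\mathbb E|X|^2=O(h)$ on $[s,s+h]$, (9) gives
$$\int_s^{s+h}\langle\widehat R(t,z)e,e\rangle\,dt\ge\gamma\|v\|^2\ge\gamma h(|e|^2+o(1)).$$
Lebesgue differentiation, for a countable dense set of pairs $(z,e)$, shows that $\widehat R\ge\gamma I$.

**Step 3.** We prove existence. Replace $R$ by $R+\lambda I$ with $\lambda\ge0$. The bounds of Step 2 hold uniformly in $\lambda$. For large $\lambda$, the last term of (8) is $O(1/\lambda)$ on the unit ball, so Gronwall's inequality gives a solution on $[0,T]$ with $\widehat R$ uniformly positive definite.

Near any solution obeying the bounds of Step 2, we have $\widehat R\ge\gamma I/2$, and the equation is Lipschitz in $(\Pi,\lambda)$. Both the size of this neighborhood and the Lipschitz constant are independent of $\lambda$. By Gronwall's inequality, we may therefore decrease $\lambda$ by a fixed amount and keep a solution. Step 2 then restores the bounds. After finitely many steps we reach $\lambda=0$, which proves (i).

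The Neumann series in (10) is alternating and converges near $z=0$, uniformly in $s$. Since $\widehat R(t,0)\ge\gamma I$, a second Neumann series gives (ii).

**Step 4.** Repeat the computation of (9) with $z=1$, $s=0$ and the inhomogeneous terms. By (5), the additional terms form an affine functional of $(\mathbb EX,\mathbb Ev)$, and this pair depends only on $\mathbb E\nu$. Replacing $\nu$ by $\mathbb E\nu$ leaves these terms unchanged and lowers the quadratic term by at least $\gamma\|\nu-\mathbb E\nu\|^2$. Thus the optimal $\nu$ is deterministic, which proves (iii). ∎

From now on, $X$ denotes the optimal state. Put
$$\widehat A=\mathbf A+\mathbf B\varTheta,\qquad \widehat C_i=\mathbf C_i+\mathbf D_i\varTheta,\qquad \widehat b=\mathbf b+\mathbf B(1)\varLambda,\qquad \widehat\sigma_i=\boldsymbol\sigma_i+\mathbf D_i(1)\varLambda.$$
For $z\in\Sigma$, the components of $X$ satisfy
$$dX^z=\big(\widehat A(z)X^z+\mathbf 1_{\{z=1\}}\widehat b\big)dt+\sum_i\sum_{z':\,\rho_iz'=z}g_i^{z'}\,dY_i,\qquad g_i^z=\widehat C_i(z)X^z+\mathbf 1_{\{z=1\}}\widehat\sigma_i.\tag{11}$$
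If every $\rho_i$ equals $0$ or $1$, this system is finite and $\mathcal E_{4n}=0$. Assumption 3 covers all remaining cases.

## 4. Weak closed-loop approximations

**Theorem 2.** Let Assumptions 1–3 hold. For $N\ge2n$ and $K=\lfloor N/2n\rfloor$,
$$\mathcal E_N\le L^K\chi_K^2 .$$

The processes $X_1,\Gamma X_2,\Gamma^2X_1,\dots$ represent controller 1's estimate of the state, its estimate of controller 2's estimate, and so on. We treat finitely many components of (11) exactly. For the rest, we keep $2K$ members of this sequence and close their equations with the polynomial of Lemma 1(iii).

*Proof.* **Step 1.** We construct a reduction map. Let $\mathcal W$ be the space of series $\psi(z)=\sum_k\psi_kz^k$, with $\psi_k\in\mathbb R^{1\times2n}$, whose first $n$ entries are even, whose last $n$ entries are odd, and for which
$$|\psi|_\delta=\sum_k|\psi_k|\delta^k<\infty .$$
We use the same norm for scalar series. The subspace $\mathcal W_K$ of polynomials of degree less than $2K$ has dimension $2nK$.

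Since $\sum_{z\in\Sigma}z^2\le\prod_{i\le p}(1-\rho_i^2)^{-1}$, we can fix $\delta_1\in(0,\delta)$ such that
$$\prod_{z\in\Sigma,\ z\le\delta_1}(1+z^2/\delta^2)\le3/2 .$$
Take $\omega$ from Lemma 1(iii) with $\mathcal Y'=\mathcal Y\cap[0,\delta_1^2]$. Its zeros are distinct points of $\mathcal Y'$, so
$$|\omega(z^2)-z^{2K}|_\delta\le\delta^{2K}/2.\tag{12}$$

For a polynomial $\psi\in\mathcal W$, divide with remainder: $\psi=\omega(z^2)\varphi+\mathcal R\psi$, where $\mathcal R\psi\in\mathcal W_K$. By (12), no step of the long division increases the norm, so $|\mathcal R\psi|_\delta\le|\psi|_\delta$. Also by (12),
$$\tfrac12\delta^{2K}|\varphi|_\delta\le|\omega(z^2)\varphi|_\delta\le2|\psi|_\delta .$$
Thus $\mathcal R$ extends to a contraction $\mathcal W\to\mathcal W_K$, and
$$\max_{z\in\Sigma,\ z\le\delta_1}|\psi(z)-\mathcal R\psi(z)|\le\epsilon_K|\psi|_\delta,\qquad\epsilon_K=4\delta^{-2K}(K+1)\chi_K.\tag{13}$$

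**Step 2.** We define the controller. Let $k_0$ be the number of points of $\Sigma$ above $\delta_1$. By (11), the corresponding components $X^z$ solve a closed linear system of order $2nk_0$.

For $\psi\in\mathcal W$, put $\mu_t(\psi)=\sum_{z\le\delta_1}\psi(z)X^z(t)$. Then $\mu_0=0$, and (11) gives
$$d\mu(\psi)=\mu(\psi\widehat A)\,dt+\sum_i\big[\mu(\psi(\rho_i\cdot)\widehat C_i)+h_i(\psi)\big]dY_i,\qquad h_i(\psi)=\sum_{z>\delta_1\ge\rho_iz}\psi(\rho_iz)g_i^z.\tag{14}$$
The term $h_i(\psi)$ is affine in the retained components. By Theorem 1(ii), the maps $\psi\mapsto\psi\widehat A$ and $\psi\mapsto\psi(\rho_i\cdot)\widehat C_i$ are bounded on $\mathcal W$, uniformly in $t$.

Define a process $\widetilde\mu$ in the dual of $\mathcal W_K$ by $\widetilde\mu_0=0$ and
$$d\widetilde\mu(\psi)=\widetilde\mu\big(\mathcal R(\psi\widehat A)\big)dt+\sum_i\big[\widetilde\mu\big(\mathcal R(\psi(\rho_i\cdot)\widehat C_i)\big)+h_i(\psi)\big]dY_i,\qquad\psi\in\mathcal W_K.\tag{15}$$
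Each of the first $m_1$ rows $\vartheta$ of $\varTheta$ belongs to $\mathcal W$. The corresponding entry of $v_1^*$ is a deterministic function plus $\sum_{z>\delta_1}\vartheta(z)X^z+\mu(\vartheta)$. Define $\widetilde v_1$ by replacing $\mu(\vartheta)$ with $\widetilde\mu(\mathcal R\vartheta)$. Then $\widetilde v_1[Y^1]$ is produced by a system of order $2n(K+k_0)$ as in Definition 1.

**Step 3.** We estimate the error. Let
$$e(t)=\sup\{\mathbb E|\mu_t(\psi)-\widetilde\mu_t(\psi)|^2:\psi\in\mathcal W_K,\ |\psi|_\delta\le1\}.$$
By (13), orthogonality and the boundedness of $\mathbb E|X(t)|^2$, every $\psi\in\mathcal W$ satisfies
$$\mathbb E|\mu_t(\psi)-\widetilde\mu_t(\mathcal R\psi)|^2\le L\big(\epsilon_K^2+e(t)\big)|\psi|_\delta^2.\tag{16}$$
Subtracting (15) from (14) and using (16), we obtain $e(t)\le L\int_0^t(\epsilon_K^2+e(s))ds$. Hence $e\le L\epsilon_K^2$, and (16) gives $\|\widetilde v_1-v_1^*\|^2\le L\epsilon_K^2$.

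Controller 2 is treated in the same way, with even and odd exchanged. By (2) and Lemma 1(i),
$$\mathcal E_{2n(K+k_0)}\le L\epsilon_K^2\le L^K\chi_{K+k_0}^2,\qquad K\ge1 .$$
The theorem follows from the monotonicity of $\mathcal E_N$, after enlarging $L$ to cover the finitely many smaller orders. ∎

## 5. An extremal example

### 5.1. The lower bound

Let Assumption 3 hold. For $i\le p$, the processes
$$W_i^\pm=\frac{Y^1_i\pm Y^2_i}{\sqrt{2(1\pm\rho_i)}}$$
are independent standard Brownian motions. Take $T=1$, $m_1=m_2=n$ and $b(t)=\sigma(t)=(1,t,\dots,t^{n-1})^\top$. Consider
$$\begin{cases}dx=(-px+u_1+u_2+b)\,dt+\sigma\,dW_1^-+\sqrt2\displaystyle\sum_{i\le p}x\,dW_i^+,\qquad x(0)=0,\\[2mm] J(u)=\mathbb E|x(1)|^2+\mathbb E\displaystyle\int_0^1(|u_1|^2+|u_2|^2)\,dt.\end{cases}\tag{17}$$
Assumptions 1–2 hold with $\gamma=1$.

**Theorem 3.** Let Assumption 3 hold. For problem (17), $N\ge4n$ and $K=\lfloor N/2n\rfloor$,
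$$\mathcal E_N\ge K^{-LK}\chi_K^2 .$$

We first compute the optimal control. Here $P\equiv I$, and $\eta$ depends only on $b$. Put $c_i=\sqrt{1+\rho_i}$, $\kappa=\sqrt{(1-\rho)/2}$, $X^\pm=(X_1\pm X_2)/2$ and $v^\pm=(v_1\pm v_2)/2$. Then (6)–(7) split into two separate problems:
$$dX^+=(-pX^++(1+\Gamma)v^++b)\,dt+\sum_{i\le p}c_iX^+dY_i,$$
$$dX^-=(-pX^-+(1-\Gamma)v^-)\,dt+\sum_{i\le p}c_iX^-dY_i+\kappa\sigma\,dY_1,$$
$$J=\text{const}+2\,\mathbb E\int_0^1\big[\langle v^++2X^++2\eta,v^+\rangle+\langle v^-+2X^-,v^-\rangle\big]dt .$$

The matrix $\Pi(t,z)$ acts on vectors $(\xi,\pm\xi)$ as the scalar $-\pi(1-t,\pm z)$, where
$$\partial_\tau\pi=-2p\pi+\sum_{i\le p}(1+\rho_i)\pi(\tau,\rho_iz)+\big(1-(1+z)\pi\big)^2,\qquad\pi(0,z)=0.\tag{18}$$
Indeed, the functions of this form make up a closed subspace that is preserved by the polynomial vector field in (8). Define
$$\theta=1-(1+z)\pi,\qquad\Phi(\tau,z)=\exp\int_0^\tau(1+z)\theta(\tau',z)\,d\tau',\qquad\Psi=\theta\Phi .$$
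Both $\Phi$ and $1/\Phi$ are bounded on $[0,1]\times[-1,1]$.

For $z\in\Sigma\setminus\{0\}$, let $\xi_{\pm z}$ be the $\mathcal H_z$ component of the optimal $X^\pm$. Put $\xi_\zeta=0$ for all other real $\zeta$. The optimal state depends only on $Y_1,\dots,Y_p$. Thus it has no $\mathcal H_0$ component, $\xi_1=\mathbb Ex^*$, and $\xi_{-1}=\mathbb EX^-=0$. For $0<|\zeta|<1$, (11) reads
$$d\xi_\zeta=-\big[p+(1+\zeta)\theta(1-t,\zeta)\big]\xi_\zeta\,dt+\sum_{i\le p}c_i\xi_{\zeta/\rho_i}\,dY_i+\mathbf 1_{\{\zeta=-\rho\}}\kappa\sigma\,dY_1,\qquad\xi_\zeta(0)=0.\tag{19}$$
Moreover, $v_1^*-\mathbb Ev_1^*=-\sum_{0<|\zeta|<1}\theta(1-t,\zeta)\xi_\zeta$. Hence, for $s\le t$,
$$\mathbb E[v_1^*(t)\mid\mathcal G_s]-\mathbb Ev_1^*(t)=-e^{-p(t-s)}\sum_{0<|\zeta|<1}\Psi(1-t,\zeta)\,\frac{\xi_\zeta(s)}{\Phi(1-s,\zeta)}.\tag{20}$$

The next three lemmas show that both the variables $\xi_\zeta(s)$ and the functions $\Psi(\cdot,\zeta)$ in (20) are linearly independent in a quantitative sense. Put $\beta=2p+1$.

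**Lemma 2.** There is $s\in[1-\frac1{8\beta},1)$ with the following property. If $K\ge2$ and $z=\rho^2z'$ with $z'\in\Sigma\cap[\rho^K,1]$, then
$$\mathbb E\big|\langle\lambda^+,\xi_z(s)\rangle+\langle\lambda^-,\xi_{-z}(s)\rangle\big|^2\ge K^{-LK}\big(|\lambda^+|^2+|\lambda^-|^2\big),\qquad\lambda^\pm\in\mathbb R^n .$$

*Proof.* Put $\varphi^+=c_1\mathbb Ex^*$ and $\varphi^-=\kappa\sigma$. The entries of $\varphi^-$ are linearly independent on $[0,1]$. We claim that the same holds for $\varphi^+$.

By the splitting above and linearity, $\langle\lambda,\mathbb Ex^*\rangle$ is the mean optimal state of the scalar problem (17) with $\sigma=0$ and drift term $\langle\lambda,b\rangle$. Suppose that it vanishes identically. In that scalar problem, $\mathbb EX\equiv0$ forces $\widehat b=0$, so $X\equiv0$ and $u^*$ is deterministic. The equation for the mean gives $u_1^*+u_2^*+\langle\lambda,b\rangle=0$, and hence $x^*\equiv0$. Differentiating $J((1+\epsilon)u^*)$ at $\epsilon=0$ now gives $u^*=0$. Thus $\langle\lambda,b\rangle=0$ and $\lambda=0$, as claimed.

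Next define
$$f^\pm(t_1,t_2)=\frac{e^{pt_1}\varphi^\pm(t_1)}{\Phi(1-t_1,\pm\rho)}\cdot\frac{\Phi(1-t_2,\pm\rho)}{\Phi(1-t_2,\pm\rho^2)} .$$
The second factors equal $1\pm(\rho-\rho^2)(1-t_2)+o(1-t_2)$ near $t_2=1$. They are therefore linearly independent on every interval $(t_1,1)$. It follows that the $2n$ entries of $f^+,f^-$ are linearly independent on $\{0<t_1<t_2<1\}$. By continuity, their Gram matrix on $\{0<t_1<t_2<s_1\}$ is positive definite for some $s_1<1$. Fix $s\in(s_1,1)$ with $1-s\le1/(8\beta)$.

Write $z=\rho_{i_1}\cdots\rho_{i_k}$ with $i_1=i_2=1$, all indices at most $p$, and $k\le K+2$. By variation of constants in (19), the kernel of $\xi_{\pm z}(s)$ against $dY_{i_1}(t_1)\cdots dY_{i_k}(t_k)$ is
$$f^\pm(t_1,t_2)\,g^\pm(t_3,\dots,t_k).$$
Here $g^\pm$ is a product of $e^{-ps}$ and $O(k)$ factors of the form $c_i$, $\Phi$ or $1/\Phi$. Hence $g^\pm\ge L^{-k}$.

Iterated integrals with different index sequences are orthogonal. Keep only this sequence, and integrate over $t_1<t_2<s_1<t_3<\dots<t_k<s$. The expectation in the lemma is then at least
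$$L^{-k}\frac{(s-s_1)^{k-2}}{(k-2)!}\big(|\lambda^+|^2+|\lambda^-|^2\big).$$
Since $k\le K+2$, the lemma follows. ∎

**Lemma 3.** The function $\Psi$ extends holomorphically to a neighborhood of $\{|\tau|\le\frac1{4\beta},\ |z|\le1\}$, and
$$\Psi(0,z)=1,\qquad\partial_\tau\Psi(\tau,z)=\sum_{0\le k\le j}a_{jk}\tau^jz^k .$$
For $j\ge1$, we have $|a_{jj}|\ge(1-\rho)\rho^j$. For every integer $M\ge2$ and $0\le k<j\le M$, we have $|a_{jk}/a_{jj}|\le(LM^2)^{j-k}$.

*Proof.* Substituting $\pi=\sum_{j\ge1}\pi_j(z)\tau^j$ into (18) gives $\pi_1=1$ and
$$(j+1)\pi_{j+1}=-2(p+1+z)\pi_j+\sum_{i\le p}(1+\rho_i)\pi_j(\rho_iz)+(1+z)^2\sum_{l=1}^{j-1}\pi_l\pi_{j-l}.$$
By induction, $\pi_j$ is a polynomial with leading term $(-z)^{j-1}$, and
$$|\pi_j(z)|\le(|z|+\beta)^{j-1},\qquad z\in\mathbb C.\tag{21}$$
In the inductive step for (21), the linear terms contribute at most $2(|z|+\beta)^j$, and the quadratic term contributes at most $(j-1)(|z|+\beta)^j$. Thus the series converges for $|\tau|(|z|+\beta)<1$. By uniqueness, it equals the solution of (18) for $z\in[-1,1]$ and $0\le\tau<1/(1+\beta)$.

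By (18), the pair $(\Phi,\Psi)$ solves the linear system
$$\partial_\tau\Phi=(1+z)\Psi,\qquad\partial_\tau\Psi=2p(\Phi-\Psi)-(1+z)\Phi\sum_{i\le p}(1+\rho_i)\pi(\tau,\rho_iz),\tag{22}$$
with initial value $(1,1)$.

The series containing only monomials $\tau^jz^k$ with $k\le j$ form a ring. Keeping the terms with $k=j$ is a homomorphism from this ring to the series in $w=\tau z$. The functions
$$(1+z)\pi(\tau,\rho_iz),\qquad\theta,\qquad\log\Phi,\qquad\Phi,\qquad\Psi$$
belong to the ring. Their images are, respectively,
$$\frac w{1+\rho_iw},\qquad\frac1{1+w},\qquad\log(1+w),\qquad1+w,\qquad1 .$$
By (22), $\partial_\tau\Psi$ also belongs to the ring, and
$$\sum_ja_{jj}w^j=\sum_{i\le p}\Big[2w-\frac{(1+\rho_i)w(1+w)}{1+\rho_iw}\Big]=\sum_{i\le p}(1-\rho_i)\frac{w(1-w)}{1+\rho_iw}.$$
Hence $a_{11}=\sum_{i\le p}(1-\rho_i)$ and $a_{jj}=-\sum_{i\le p}(1-\rho_i^2)(-\rho_i)^{j-2}$ for $j\ge2$. The terms of each sum have a common sign, which gives the bound on $|a_{jj}|$.

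Finally, (22) involves $\pi$ only at the contracted arguments $\rho_iz$. So $\Phi$ and $\Psi$ are holomorphic on the larger domain $|\tau|(\rho|z|+\beta)<1$. On the polydisc
$$|\tau|\le\frac1{2\beta M},\qquad|z|\le\frac{2\beta M}\rho\Big(1-\frac1M\Big),$$
we have $|\tau|(1+|z|)\le L$, and (21) gives $|\pi(\tau,\rho_iz)|\le2M|\tau|\le1$. Gronwall's inequality along rays yields $|\Phi|+|\Psi|\le L$ there. Then (22) yields $|\partial_\tau\Psi|\le LM$. Since $(1-1/M)^{-M}\le4$, Cauchy's estimate gives
$$|a_{jk}|\le LM\rho^k(2\beta M)^{j-k},\qquad k\le j\le M .$$
Dividing by $(1-\rho)\rho^j$ completes the proof. ∎

Take $y_0,\dots,y_K$ from Lemma 1(ii), and put
$$z_k=\rho^2\sqrt{y_k},\qquad\mathcal Z=\{\pm z_0,\dots,\pm z_K\}.$$

**Lemma 4.** Let $s$ be as in Lemma 2. For all large $K$ and all $\alpha\in\mathbb R^{\mathcal Z}$,
$$\Big\|\sum_{\zeta\in\mathcal Z}\alpha_\zeta\Psi(\cdot,\zeta)\Big\|_{L^2(0,1-s)}\ge K^{-LK}\chi_K\,|\alpha| .$$

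*Proof.* Normalize so that $\sum_\zeta|\alpha_\zeta|=1$. Put $M=2K+1$, $h=1-s$, and
$$g(\tau)=\sum_\zeta\alpha_\zeta\Psi(\tau,\zeta)=\sum_jg_j\tau^j,\qquad\mu_j=\sum_\zeta\alpha_\zeta\zeta^j .$$

Firstly, we bound the moments from below. The Lagrange polynomial of $\mathcal Z$ at $\zeta=\pm z_k$ is
$$\frac{z+\zeta}{2\zeta}\prod_{l\ne k}\frac{z^2-z_l^2}{z_k^2-z_l^2}.$$
By Lemma 1(ii) and $z_k\ge\rho^{K+2}$, the absolute values of its coefficients sum to at most $L^K/\chi_K$. Pairing it with $\alpha$ recovers $\alpha_\zeta$. Summing over $\zeta$, we get
$$\chi_K\le L^K\max_{j\le M}|\mu_j|.\tag{23}$$

Secondly, we bound the moments by Taylor coefficients. Lemma 3 gives $g_0=\mu_0$ and $(j+1)g_{j+1}=\sum_{k\le j}a_{jk}\mu_k$. Let $g_*=\max_{j\le M+1}|g_j|$. Let $\nu_j=|\mu_j|/(L_0M^2)^j$, where $L_0\ge1/\rho$ is a valid constant in Lemma 3. Then
$$\nu_j\le LMg_*+\sum_{k<j}\nu_k,\qquad 0\le j\le M.$$
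Hence $\nu_j\le2^jLMg_*$, and
$$\max_{j\le M}|\mu_j|\le M^{LM}g_*.\tag{24}$$

Thirdly, we bound $g_*$ by the norm of $g$. The function $g$ is holomorphic and bounded by $L$ on $|\tau|\le2h$. So its Taylor polynomial of degree $M^3$ differs from it by at most $L2^{-M^3}$ on $[0,h]$. A polynomial $f$ of degree at most $D$ satisfies, on $[0,h]$,
$$\|f\|_\infty\le(D+1)h^{-1/2}\|f\|_{L^2},\qquad\|f'\|_\infty\le2D^2h^{-1}\|f\|_\infty .$$
The first inequality follows from the Legendre expansion, and the second is Markov's inequality [15]. Apply them to the Taylor polynomial, using the second at most $M+1$ times. This gives
$$g_*\le M^{LM}\big(\|g\|_{L^2(0,h)}+2^{-M^3}\big).\tag{25}$$

Combining (23)–(25) yields $\chi_K\le K^{LK}(\|g\|_{L^2(0,h)}+2^{-M^3})$. Since $\chi_K\ge e^{-LK^2}$, the last term can be absorbed for large $K$. ∎

*Proof of Theorem 3.* Let $K$ be large, and consider any strategy of order $N<2n(K+1)$. Write the state and the output of its first controller as $Z[Y^1]$ and $v_1[Y^1]$.

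The $2n(K+1)$ entries of $\xi_\zeta(s)$, $\zeta\in\mathcal Z$, are centered. By Lemma 2 and the orthogonality of the spaces $\mathcal H_z$, their Gram matrix $V$ satisfies $V\ge K^{-LK}I$. Their span thus has dimension greater than $N$. It contains a variable $\phi$ with $\mathbb E\phi^2=1$ and $\mathbb E[\phi Z(s)]=0$.

Since $\phi$ is centered and $\mathcal G_s$-measurable, $\mathbb E[\phi Z(t)]$ solves a homogeneous linear equation on $[s,1)$ with initial value zero. Consequently,
$$\mathbb E[\phi\,v_1(t)]=0\qquad\text{for a.e. }t\in(s,1).\tag{26}$$

Put $\alpha_\zeta=\mathbb E[\phi\,\xi_\zeta(s)]/\Phi(1-s,\zeta)\in\mathbb R^n$. By orthogonality, this vanishes for $\zeta\notin\mathcal Z$. If $c$ is the coefficient vector of $\phi$, then $\langle Vc,c\rangle=1$, and so
$$\sum_{\zeta\in\mathcal Z}|\alpha_\zeta|^2\ge L^{-1}|Vc|^2\ge K^{-LK}.$$
Now use (2), the Cauchy–Schwarz inequality, (26) and (20), and apply Lemma 4 to each coordinate. We obtain
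$$J(u)-J(u^*)\ge\int_s^1\big|\mathbb E[\phi\,v_1^*(t)]\big|^2dt\ge e^{-2p}\int_0^{1-s}\Big|\sum_{\zeta\in\mathcal Z}\Psi(\tau,\zeta)\alpha_\zeta\Big|^2d\tau\ge K^{-LK}\chi_K^2 .$$
This proves the theorem for large $K$. By monotonicity, $\mathcal E_N>0$ for every $N$, so the remaining cases follow by enlarging $L$. ∎

Identity (26) does not use the form of the diffusion coefficient of $Z$. Theorem 3 therefore remains true if that coefficient is an arbitrary adapted process, square integrable on $[0,T']\times\Omega$ for every $T'<T$.

### 5.2. Explicit rates

Let $r$ be the dimension over $\mathbb Q$ of the span of $\log\rho_1,\dots,\log\rho_p$. Consider the condition
$$\Big|\sum_{i\le p}k_i\log\rho_i\Big|\ge e^{-L|k|}\quad\text{for all }k\in\mathbb Z^p\text{ for which the sum is nonzero}.\tag{D}$$
It holds in each of the following cases.

- If $r=1$, the sums form a discrete group.
- If the $\rho_i$ are algebraic, Liouville's inequality [16, Chapter 3] gives $|\prod_i\rho_i^{k_i}-1|\ge e^{-L|k|}$ whenever the product differs from $1$.
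- For Lebesgue almost every $(\rho_1,\dots,\rho_p)$, it follows from the Borel–Cantelli lemma.

**Theorem 4.** Let Assumption 3 hold, and let $K=\lfloor N/2n\rfloor$.

(i) Every problem satisfying Assumptions 1–2 has $\mathcal E_N\le L\exp(-N^{1+1/r}/L)$. For problem (17), $\log\mathcal E_N\sim2\log\chi_K$ as $N\to\infty$.

(ii) Under (D), problem (17) has $\mathcal E_N\ge\exp(-LN^{1+1/r})$. If in addition $r=p$, then
$$\log\frac1{\mathcal E_N}\sim\frac{4p}{p+1}\Big(p!\prod_{i\le p}\log\frac1{\rho_i}\Big)^{1/p}\Big(\frac N{2n}\Big)^{1+1/p}.$$
In particular, for $p=1$ it has $\mathcal E_N=\rho^{(1+o(1))N^2/(2n^2)}$.

(iii) Condition (D) cannot be omitted from (ii). For each $p\ge2$, there are correlations with $r=p$ for which every problem satisfying Assumptions 1–2 has $\mathcal E_N\le\exp(-K^2/\log K)$ for infinitely many $N$.

*Proof.* List the nonzero points of $\mathcal Y$ as $e^{-a_k}$, where $0=a_0<a_1<\cdots$. The $a_k$ lie in a group isomorphic to $\mathbb Z^r$. For $h\ge1$, those not exceeding $h$ have coordinates of size $O(h)$ in a fixed basis. So there are $O(h^r)$ of them. Fixing all but one coordinate shows that $O(h^{r-1})$ of them lie in any interval of length $2$. Conversely, $r$ rationally independent generators produce at least $h^r/L$ such points. Hence $a_k\asymp k^{1/r}$.

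(i) The polynomial $\prod_{k<K}(y-e^{-a_k})$ shows that
$$\chi_K\le\exp\Big(-\sum_{k<K}a_k\Big),\qquad\sum_{k<K}a_k\asymp K^{1+1/r}.\tag{27}$$
Since $K\log K=o(K^{1+1/r})$, both claims follow from Theorems 2 and 3.

(ii) For every $k\le K$,
$$\prod_{l\le K,\ l\ne k}|e^{-a_k}-e^{-a_l}|\ge\exp\Big(-\sum_{l<K}a_l\Big)\prod_{l\le K,\ l\ne k}\big(1-e^{-|a_k-a_l|}\big).$$
Let $h=1+a_K\asymp K^{1/r}$. In the last product, the factors with $|a_k-a_l|\ge1$ are at least $1/2$. There are $O(h^{r-1})$ other factors, and by (D) each is at least $e^{-Lh}$. The product is therefore at least $e^{-LK}$. By (4) and (27),
$$\log\chi_K=-\sum_{k<K}a_k+O(K).$$
With Theorem 3, this gives the first claim. If $r=p$, counting lattice points in a simplex gives
$$a_k\sim2\Big(k\,p!\prod_{i\le p}\log\frac1{\rho_i}\Big)^{1/p}.$$
Summing over $k<K$ and using (i) gives the second claim.

(iii) The set $\Sigma$ depends continuously on $(\rho_1,\dots,\rho_p)\in(0,1)^p$ in the Hausdorff metric. Thus $\chi_K$ is upper semicontinuous in these parameters. For each $M\ge2$, the set of tuples for which $\chi_K<\exp(-K^2/\log K)$ for some $K\ge M$ is therefore open. By (27), it contains the dense set of tuples with $r=1$.

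The tuples with $r<p$ form a countable union of nowhere dense sets. By Baire's theorem, some tuple with $r=p$ belongs to all of the above open sets. Theorem 2 now gives the claim. ∎

## 6. Conclusions and future works

We determined how well linear filters of finite order can solve uniformly convex LQSOC problems with deterministic data and two correlated Brownian observations. The exact finite-order feedback of [5] can fail as soon as one canonical correlation lies strictly between $0$ and $1$. The worst-case loss is then $\chi_K^2$, up to a factor $e^{O(K\log K)}$. Under (D), an order proportional to $(\log(1/\epsilon))^{r/(r+1)}$ is sufficient for a loss $\epsilon$, and it is necessary in problem (17).

Three questions remain open here. Our lower bound does not cover controllers with a nonlinear drift or a nonlinear output map. Our upper bound uses uniform convexity, and we do not know the rate for problems that are merely open-loop solvable. Finally, with three controllers the information need not be described by a single operator $\Gamma$, so another quantity would have to replace $\chi_K$.
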